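# On the Markov Equivalence of Chain Graphs and Families of Acyclic Digraphs

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Several acyclic digraphs (ADGs) on one vertex set determine a Markov model, consisting of the distributions that are Markovian for each of them. Every chain graph model arises in this way, and Andersson, Madigan & Perlman (1997) determined when one ADG is enough. This paper takes up three questions about two or more ADGs: (1) when is a given pair Markov equivalent to a single chain graph? (2) how many ADGs does a given chain graph require? (3) does positivity change this number? The first question is undecidable. Each finitely presented group yields two ADGs that are jointly equivalent to a chain graph exactly when the group is trivial. The second is answered by a colouring condition on minimal separators, which for two ADGs can be tested in polynomial time. Under positivity a different criterion applies, and the number can fall from exponentially many to two.

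Key words: acyclic digraph, chain graph, chordality, conditional independence, finitely presented group, Markov equivalence, minimal separator, undecidability

## 1. Introduction

Chain graphs specify conditional independence models by means of lines and arrows, and so generalize both undirected graphs (UDGs) and acyclic digraphs (ADGs). Andersson, Madigan & Perlman (1997), henceforth AMP, characterized the chain graphs that are Markov equivalent to some UDG, to some ADG, and to some decomposable UDG. Their criteria are easy to check. They are also insensitive to regularity assumptions: AMP showed that the equivalence theorem of Frydenberg (1990) holds without the intersection property CI5, which is usually secured by assuming a positive density.

A chain graph that is not equivalent to one ADG may still be equivalent to two. For example, the model of $\alpha\to\gamma-\delta\leftarrow\beta$ is defined by
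$$\alpha\perp\beta,\qquad \alpha\perp\delta\mid\beta\gamma,\qquad \beta\perp\gamma\mid\alpha\delta .$$
The first two statements define an ADG model, and so do the first and third. The chain graph model is the intersection of these two. Such intersections also arise when two experts each supply an ADG and both are believed (del Sagrado & Moral, 2003). One would then like to replace the pair by a single graph.

This leads to three questions.

1. When is a *given* pair of ADGs Markov equivalent to some UDG, ADG, decomposable UDG, or chain graph?
2. When is a chain graph Markov equivalent to *some* family of $k$ ADGs?
3. Does the answer to question 2 change if CI5 is assumed?

The closest work on question 1 concerns implication rather than equivalence. Li (2023) and Kühne & Yashfe (2022) proved that conditional independence implication is undecidable for discrete variables. Li (2024) proved that this remains so when the premises are supplied by two ADGs, so one cannot decide whether the intersection of two discrete ADG models is *contained in* a third. This does not settle whether one can recognize the intersections that *are* graphical models. As for question 2, Kashimura & Takemura (2015) describe a chain graph model by means of all the minimal triangulations of certain moral graphs. Question 2 asks how few ADGs will do.

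Our main result, theorem 3.1, shows that no algorithm answers any part of question 1, either for general or for finite state spaces. One cannot even decide whether two ADGs force all the variables to be independent. Since independence is a finite list of statements, this strengthens the undecidability theorem of Li (2024), and it extends that theorem to general probability measures. Propositions 4.1 and 4.2 answer questions 2 and 3. In particular, equivalence of a chain graph to *some* pair of ADGs is decidable in polynomial time, although equivalence to a *given* pair is undecidable.

## 2. Definitions and notation

We use the terminology of AMP. Let $G$ be a chain graph with finite vertex set $V$, and let $\mathscr T(G)$ be its set of chain components. For $A\subseteq V$, the induced subgraph is $G_A$. The boundary $\mathrm{bd}(A)$ consists of the vertices outside $A$ that send a line or an arrow into $A$. We write $\mathrm{cl}(A)=A\cup\mathrm{bd}(A)$, and $\mathrm{an}(A)$ for the smallest superset of $A$ with empty boundary.

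The moral graph $G^m$ is formed by making $\mathrm{bd}(\tau)$ complete for each $\tau\in\mathscr T(G)$ and dropping all directions. The *closure graph* of $\tau$ is
$$C_\tau=(G_{\mathrm{cl}(\tau)})^m .$$
It is the skeleton of $G_{\mathrm{cl}(\tau)}$ with $\mathrm{bd}(\tau)$ made complete. A UDG is *decomposable* if it has no chordless cycle of length four or more.

Let $C$ be a UDG and $S$ a set of its vertices. A connected component of $C-S$ is *full* if every vertex of $S$ has a neighbour in it. The set $S$ is a *minimal separator* if there are at least two full components. A minimal separator $T$ *crosses* a minimal separator $S$ if $T$ meets at least two components of $C-S$. In that case,
$$S\text{ meets every full component of }C-T. \tag{2.1}$$
Indeed, if $S$ missed the full component $A$, then $A\cup(T\setminus S)$ would be connected in $C-S$. Crossing is therefore symmetric. It defines the *crossing graph* of $C$, whose vertices are the minimal separators.

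All random variables take values in standard Borel spaces. The distribution $P$ of $(X_\alpha:\alpha\in V)$ is *$G$-Markovian* if $A\perp B\mid S$ whenever $S$ separates $A$ and $B$ in $(G_{\mathrm{an}(A\cup B\cup S)})^m$. The class of such $P$ is denoted by $\mathbf M(G)$. If $G$ is edgeless, $\mathbf M(G)$ is the class of product measures. We say that $P$ satisfies CI5 if, for all disjoint $A,B,B',S\subseteq V$,
$$A\perp B\mid S\cup B'\ \text{ and }\ A\perp B'\mid S\cup B\quad\text{imply}\quad A\perp B\cup B'\mid S .$$
Strictly positive distributions satisfy CI5.

The following known results will be used.

**(F1)** (Lauritzen *et al.*, 1990.) Order the vertices of an ADG $D$ so that parents precede children. Then $P\in\mathbf M(D)$ if and only if each vertex is independent of its predecessors given its parents.

**(F2)** (AMP, prop. A.1, applied repeatedly.) Order the chain components $\tau_1,\dots,\tau_r$ of $G$ so that all arrows point forward. Then $P\in\mathbf M(G)$ if and only if, for every $j$,
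$$P_{\mathrm{cl}(\tau_j)}\in\mathbf M(C_{\tau_j})\quad\text{and}\quad \tau_j\perp(\tau_1\cup\dots\cup\tau_{j-1})\mid\mathrm{bd}(\tau_j).$$

**(F3)** (Studený & Bouckaert, 1998.) For every chain graph, some strictly positive distribution on a finite product space satisfies exactly the conditional independences given by the separation criterion above.

**(F4)** (Frydenberg, 1990, th. 3.3.) If $P$ satisfies CI5, then $P$ is Markovian for a UDG as soon as any two non-adjacent vertices are independent given all the others.

**(F5)** (AMP, props 4.1 and 4.2.) If $G^m$ equals the skeleton of $G$, then $G$ is Markov equivalent to its skeleton. Also, $G$ is Markov equivalent to some ADG if and only if every $C_\tau$ is decomposable.

**(F6)** (Parra & Scheffler, 1997.) Let $\Phi$ be a maximal set of pairwise non-crossing minimal separators of a UDG. Making each member of $\Phi$ complete produces a decomposable UDG whose set of minimal separators is $\Phi$.

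Finally, let $Q_{\alpha\beta}$ be a strictly positive distribution on $\{0,1\}^V$ under which $X_\alpha$ and $X_\beta$ are dependent, while the pair $(X_\alpha,X_\beta)$ and the remaining variables are mutually independent. It violates $A\perp B\mid S$ exactly when one of $\alpha,\beta$ is in $A$ and the other is in $B$. Two vertices of a chain graph can be separated exactly when they are non-adjacent, so
$$Q_{\alpha\beta}\in\mathbf M(G)\iff\alpha\text{ and }\beta\text{ are adjacent in }G. \tag{2.2}$$

## 3. The Markov equivalences of a pair of ADGs

**Definition 3.1**

Let $G,G_1,\dots,G_k$ be chain graphs on $V$, not necessarily distinct. We call $G$ *Markov equivalent* to the family $(G_1,\dots,G_k)$ if
$$\mathbf M(G)=\mathbf M(G_1)\cap\dots\cap\mathbf M(G_k)$$
on every product space indexed by $V$. They are *finitely equivalent* if this holds on every finite product space. They are *CI5-equivalent* if the two sides contain the same distributions satisfying CI5.

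*Example 3.1.* The ADG $\alpha\to\gamma\leftarrow\beta$ and the ADG whose only edge is $\alpha\to\beta$ are jointly equivalent to the edgeless graph on three vertices. By contrast, the pair
$$1\to2\to3\to4,\qquad 2\to4\to1\to3$$
is equivalent to no chain graph. No two vertices are adjacent in both paths, so by (2.2) the only candidate is the edgeless graph. However, four copies of one non-degenerate variable are Markovian for both paths.

Distinguishing these two kinds of behaviour is at least as hard as recognizing the trivial group.

**Theorem 3.1**

*There is an algorithm that, given a finite presentation of a group $\Gamma$, constructs ADGs $D_1$ and $D_2$ on a common vertex set, with no two vertices adjacent in both, such that:*

(*i*) *$(D_1,D_2)$ is Markov equivalent to the edgeless graph if and only if $\Gamma$ is trivial;*

(*ii*) *$(D_1,D_2)$ is finitely equivalent to the edgeless graph if and only if $\Gamma$ has no non-trivial finite quotient.*

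*Proof.* The proof occupies the Appendix.

**Corollary 3.1**

*For each of the following properties, no algorithm decides whether a given pair of ADGs has it:*

(*a*) *it is Markov equivalent to some UDG;*

(*b*) *it is Markov equivalent to some ADG;*

(*c*) *it is Markov equivalent to some decomposable UDG;*

(*d*) *it is Markov equivalent to some chain graph;*

(*e*) *it is Markov equivalent to the edgeless graph.*

*The same holds with finite equivalence in place of Markov equivalence.*

*Proof.* By (2.2), a chain graph that is equivalent, in either sense, to the pair of theorem 3.1 must be edgeless. The edgeless graph is both an ADG and a decomposable UDG, so (a)–(e) coincide for these pairs. No algorithm decides from a finite presentation whether a group is trivial (Adian, 1957; Rabin, 1958), or whether it has a non-trivial finite quotient (Bridson & Wilton, 2015).

*Remark 3.1.* For two single chain graphs, finite equivalence implies Markov equivalence, by (F3). For families this fails. Higman (1951) showed that
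$$\langle a,b,c,d\mid a^{-1}ba=b^2,\ b^{-1}cb=c^2,\ c^{-1}dc=d^2,\ d^{-1}ad=a^2\rangle$$
is infinite and has no non-trivial finite quotient. It therefore yields two explicit ADGs that force mutual independence on every finite product space, but admit dependent real-valued variables.

*Remark 3.2.* The dependent distributions constructed in the Appendix violate CI5. We do not know whether corollary 3.1 holds for CI5-equivalence.

## 4. The families of ADGs equivalent to a chain graph

We now fix the chain graph and let the ADGs vary. Three lemmas are needed. The first states the familiar fact that minimal separators suffice to define a UDG model. A proof is included because CI5 is not available.

**Lemma 4.1**

*Let $C$ be a UDG with vertex set $W$. Suppose that $A\perp W\setminus(A\cup S)\mid S$ under $P$, for every minimal separator $S$ and every component $A$ of $C-S$. Then $P\in\mathbf M(C)$.*

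*Proof.* We show by induction on $|U|$ that the components of the subgraph induced on $U\subseteq W$ are mutually independent given $W\setminus U$.

Suppose that $K$ and $K'$ are distinct components. Let $A$ be the component of $C-\mathrm{cl}(K)$ containing $K'$, and put $S=\mathrm{bd}(A)$. Then $S\subseteq\mathrm{bd}(K)\subseteq W\setminus U$. Both $A$ and the component of $C-S$ containing $K$ are full, so $S$ is a minimal separator.

The sets $U_1=U\cap A$ and $U_2=U\setminus A$ are non-empty unions of components of $U$, and the hypothesis gives $U_1\perp U_2\mid W\setminus U$. Hence $X_{U_i}$ has the same conditional distribution given $W\setminus U$ as given $W\setminus U_i$. Apply the inductive hypothesis to $U_1$ and $U_2$.

**Lemma 4.2** (cf. Kashimura & Takemura, 2015)

*For each $\tau\in\mathscr T(G)$, let $H_\tau\supseteq C_\tau$ be a decomposable UDG on $\mathrm{cl}(\tau)$. Then the conditions in (F2), with $H_\tau$ in place of $C_\tau$, define the model of an ADG.*

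*Proof.* Each edge of $H_\tau$ that is not in $C_\tau$ has an end in $\tau$. Add it to $G$ as a line if both ends are in $\tau$, and as an arrow into $\tau$ otherwise. The result is a chain graph with the same chain components and boundaries. If an edge added for another component has both ends in $\mathrm{cl}(\tau)$, then both are in $\mathrm{bd}(\tau)$. The new closure graphs are therefore the $H_\tau$, and (F2) and (F5) apply.

Call $P$ *$\tau$-simple* if the variables outside $\tau$ are mutually independent and $\mathrm{cl}(\tau)\perp V\setminus\mathrm{cl}(\tau)$.

**Lemma 4.3**

*Let $D$ be an ADG such that $\mathbf M(D)$ contains the distribution provided for $G$ by (F3), and let $\tau\in\mathscr T(G)$. There is a decomposable UDG $H\supseteq C_\tau$ on $\mathrm{cl}(\tau)$ such that every $\tau$-simple $P$ with $P_{\mathrm{cl}(\tau)}\in\mathbf M(H)$ belongs to $\mathbf M(D)$.*

*Proof.* Order $V$ as in (F1). For $\alpha\in\mathrm{cl}(\tau)$, let $K(\alpha)$ consist of the predecessors of $\alpha$ that are joined to $\alpha$ by a path in $C_\tau$ whose interior vertices all come after $\alpha$. Let $H$ join each $\alpha$ to the members of $K(\alpha)$. This is the elimination graph of Rose *et al.* (1976), and it contains $C_\tau$.

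Concatenating two such paths at $\alpha$ shows that $K(\alpha)$ is complete in $H$. Hence $H$ is decomposable, and by (F5) it is Markov equivalent to the ADG with parent sets $K(\alpha)$.

We claim that $K(\alpha)\subseteq\mathrm{pa}_D(\alpha)$ whenever $\alpha$ or one of its predecessors lies in $\tau$. Suppose that $\beta\in K(\alpha)\setminus\mathrm{pa}_D(\alpha)$, and let $R$ be the set of the other predecessors of $\alpha$. By (F1), $\alpha\perp\beta\mid R$ holds throughout $\mathbf M(D)$. By (F3), $R$ separates $\alpha$ and $\beta$ in the moral graph of $G_{\mathrm{an}(R\cup\{\alpha,\beta\})}$. This graph contains $C_\tau$, because $R\cup\{\alpha,\beta\}$ meets $\tau$. But the path that puts $\beta$ in $K(\alpha)$ avoids $R$, a contradiction.

It remains to verify (F1) for $P$. If $\alpha\notin\mathrm{cl}(\tau)$, or if neither $\alpha$ nor any predecessor lies in $\tau$, then $\alpha$ is independent of its predecessors by $\tau$-simplicity. Otherwise, given $K(\alpha)$, the vertex $\alpha$ is independent of its predecessors in $\mathrm{cl}(\tau)$, and hence of all its predecessors. By the claim, the same is true given $\mathrm{pa}_D(\alpha)$.

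**Proposition 4.1**

*For a chain graph $G$ and an integer $k\geq1$, these three conditions are equivalent:*

(1) *$G$ is Markov equivalent to some family of $k$ ADGs.*

(1′) *$G$ is finitely equivalent to some family of $k$ ADGs.*

(1″) *For every $\tau\in\mathscr T(G)$, the crossing graph of $C_\tau$ is $k$-colourable.*

*Proof.* That (1) implies (1′) is immediate.

(1″) ⇒ (1): For each $\tau$, extend the $i$th colour class to a maximal non-crossing set $\Phi$, and let $H_{\tau,i}$ be the decomposable UDG given by (F6). If $S\in\Phi$, no added edge joins two components of $C_\tau-S$, because no member of $\Phi$ crosses $S$. Every minimal separator has a colour, so lemma 4.1 gives
$$\mathbf M(C_\tau)=\mathbf M(H_{\tau,1})\cap\dots\cap\mathbf M(H_{\tau,k}). \tag{4.1}$$
Let $D_i$ be the ADG obtained from $(H_{\tau,i}:\tau\in\mathscr T(G))$ by lemma 4.2. By (F2) and (4.1), $G$ is Markov equivalent to $(D_1,\dots,D_k)$.

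(1′) ⇒ (1″): Let $(D_1,\dots,D_k)$ be the family. Fix $\tau$, and let $H_1,\dots,H_k$ be the UDGs given by lemma 4.3. We associate a distribution $P_S$ with each minimal separator $S$ of $C_\tau$.

Choose two full components $A=A_S$ and $B=B_S$ of $C_\tau-S$. Since $\mathrm{bd}(\tau)$ is complete, we may assume that $B\subseteq\tau$. Let $Z$ be uniform on $\{0,1\}^m$, where $m=\max(1,|A\cap\mathrm{bd}(\tau)|)$. Let $Z^*$ be obtained from $Z$ by merging the two values $(0,\dots,0)$ and $(1,\dots,1)$. Define $P_S$ as follows:

- the vertices of $A\cap\mathrm{bd}(\tau)$, if any, carry the coordinates of $Z$, one each;
- the vertices of $(A\cup B)\cap\tau$ carry $Z$;
- the other vertices of $\tau$ carry $Z^*$;
- all remaining vertices carry constants.

Then $P_S$ is $\tau$-simple. Each of $X_A$ and $X_B$ determines $Z$, whereas $X_S$ is a function of $Z^*$ and does not. So $A\perp B\mid S$ fails, and $P_S\notin\mathbf M(G)$ by (F2).

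Next we show that $P_S\in\mathbf M(D_i)$ if $H_i$ has an edge between $A$ and $B$. By lemma 4.3 it suffices to show, for each $T\subseteq\mathrm{cl}(\tau)$, that $X_T$ determines the variables in all but at most one component of $H_i-T$. There are three cases.

- If $T$ misses $\tau$, then $H_i-T$ is connected.
- If $T$ meets both $\tau$ and $A\cup B$, then $X_T$ determines $Z^*$ and at least one coordinate of $Z$. It therefore determines every variable.
- If $T$ meets $\tau$ but misses $A\cup B$, then $X_T$ determines every variable outside $A\cup B$, and $A\cup B$ lies in one component of $H_i-T$.

Since $P_S\notin\mathbf M(G)$, some $H_i$ has no edge between $A_S$ and $B_S$. Give $S$ such a colour $i$. Then $S$ is complete in $H_i$. Otherwise, shortest paths through $A_S$ and through $B_S$ between two non-adjacent vertices of $S$ would form a chordless cycle of length at least four.

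Now let $T$ be a minimal separator that crosses $S$. By (2.1), $S$ meets both $A_T$ and $B_T$, so $H_i$ has an edge between these two sets. Hence $T$ does not have colour $i$, and the colouring is proper.

For $k=2$, proposition 4.1 gives an efficient test. A decomposable UDG on $n$ vertices has fewer than $n$ minimal separators. By (F6), a colour class is subject to the same bound.

**The two-digraph algorithm**

For each $\tau\in\mathscr T(G)$, with $n=|\mathrm{cl}(\tau)|$:

1. List the minimal separators of $C_\tau$ by the method of Berry *et al.* (2000), which spends time $O(n^3)$ on each separator found. Reject $G$ as soon as $2n$ have been found.
2. Form the crossing graph, and reject $G$ if it is not bipartite.
3. Extend each colour class to a maximal non-crossing set, and form $H_{\tau,1}$ and $H_{\tau,2}$.

If $G$ is never rejected, form the two chain graphs in the proof of lemma 4.2 and apply AMP's orientation algorithm to each. This produces an equivalent pair of ADGs in polynomial time.

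We turn to question 3. The *chordality* of a UDG is the least number of decomposable UDGs on its vertex set whose edge sets intersect in its own (McKee & Scheinerman, 1993).

**Proposition 4.2**

*For a chain graph $G$ and an integer $k\geq1$, these two conditions are equivalent:*

(2) *$G$ is CI5-equivalent to some family of $k$ ADGs.*

(2′) *For every $\tau\in\mathscr T(G)$, the chordality of $C_\tau$ is at most $k$.*

*Proof.* (2′) ⇒ (2): Write $C_\tau$ as the intersection of decomposable UDGs $H_{\tau,1},\dots,H_{\tau,k}$. By (F4), the two sides of (4.1) contain the same distributions satisfying CI5. Since CI5 passes to marginals, lemma 4.2 and (F2) give (2).

(2) ⇒ (2′): Let $(D_1,\dots,D_k)$ be the family. The distribution in (F3) satisfies CI5, so lemma 4.3 provides decomposable UDGs $H_1,\dots,H_k\supseteq C_\tau$. Suppose that $\alpha$ and $\beta$ are adjacent in every $H_i$ but not in $C_\tau$. One of them lies in $\tau$, so $Q_{\alpha\beta}$ is $\tau$-simple. By (2.2) and lemma 4.3, it belongs to every $\mathbf M(D_i)$ but not to $\mathbf M(G)$. This contradicts (2).

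*Example 4.1.* Let $G$ be the undirected cycle on $0,\dots,n-1$, with $n\geq4$. Its minimal separators are the $n(n-3)/2$ diagonals of an $n$-gon, and crossing has its geometric meaning. A non-crossing set has at most $n-3$ members, so at least $\lceil n/2\rceil$ colours are needed. Giving $\{a,b\}$ the colour $\lfloor((a+b)\bmod n)/2\rfloor$ attains this bound, since the sums for two crossing diagonals differ by at least $2$ and at most $n-2$.

Thus $G$ requires exactly $\lceil n/2\rceil$ ADGs. Under CI5 it requires two, obtained by drawing all diagonals from vertex $0$, or all from vertex $1$. The same numbers apply to the complex $\alpha\to\gamma_1-\cdots-\gamma_{n-2}\leftarrow\beta$, whose only non-trivial closure graph is an $n$-cycle.

*Example 4.2.* Let $G$ consist of two complete UDGs on $\{a_1,\dots,a_m\}$ and $\{b_1,\dots,b_m\}$, with $m\geq2$, together with the lines $a_i-b_i$. Its minimal separators are
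$$S_I=\{a_i:i\notin I\}\cup\{b_i:i\in I\},\qquad \emptyset\neq I\subsetneq\{1,\dots,m\}.$$
Here $S_I$ and $S_J$ cross exactly when neither of $I,J$ contains the other. By the theorems of Dilworth and Sperner, $G$ requires exactly $\binom{m}{\lfloor m/2\rfloor}$ ADGs. Under CI5 two suffice, because adding all lines $a_i-b_j$ with $i<j$, or all those with $i>j$, gives a decomposable UDG.

*Remark 4.1.* For $k=1$, conditions (1″) and (2′) both reduce to AMP's criterion in (F5). For each fixed $k\geq3$, deciding (2) is NP-complete, by proposition 4.2 and Chaniotis *et al.* (2024, th. 1.5). We have not determined the complexity of deciding (1) for fixed $k\geq3$.

The last result of this section extends AMP's corollary 4.1, which is the case $k=1$.

**Corollary 4.1**

*A chain graph $G$ is Markov equivalent both to some UDG and to some family of $k$ ADGs if and only if it is Markov equivalent to some family of $k$ decomposable UDGs.*

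*Proof.* For "only if", we may assume that $G$ is a UDG, so that the $C_\tau$ are its connected components. Let $U_i$ be the disjoint union over $\tau$ of the graphs $H_{\tau,i}$ in (4.1). By (F2), $G$ is equivalent to $(U_1,\dots,U_k)$.

For "if", let $G$ be equivalent to $(U_1,\dots,U_k)$. Each $U_i$ is equivalent to an ADG by (F5). If $\alpha$ and $\beta$ are adjacent in $G^m$, the distribution in (F3) violates $\alpha\perp\beta\mid V\setminus\{\alpha,\beta\}$, so they are adjacent in every $U_i$. By (2.2) they are adjacent in $G$. Hence $G$ is equivalent to its skeleton, by (F5).

## Appendix. Proof of theorem 3.1

The proof passes from a group to a system of independence and functional constraints, then to a system with only two independence constraints, and finally to two ADGs.

The first step uses the configuration of Dowling (1973), as Kühne & Yashfe (2022) do for discrete variables. Two further ideas come from Li (2024): a cyclic arrangement can reduce the number of independence constraints to two, and ADGs can impose functional constraints on sufficient statistics. Our constructions differ from his for two reasons. Arguments based on cardinality are unavailable for general measures. Moreover, when the group is trivial, *every* vertex must be forced to be independent of the rest, including all auxiliary vertices.

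Throughout, $\sigma$-fields are augmented by the null sets, and $Y\preceq Z$ means that $Y$ is almost surely a measurable function of $Z$.

**Definition A.1**

A *system* consists of a finite set $N$, a non-empty finite list of subsets of $N$ called *bases*, and a set of *rules* $J\Rightarrow j$, where $J\subseteq N$ and $j\in N$. The rules must include $B\Rightarrow j$ for every basis $B$ and every $j\in N$. These compulsory rules are understood in the constructions below.

A *solution* is a family of random variables $(X_j:j\in N)$ such that the variables in each basis are mutually independent, and $X_j\preceq X_J$ for each rule $J\Rightarrow j$. A solution is:

- *trivial* if every $X_j$ is almost surely constant;
- *finite* if every $X_j$ takes finitely many values;
- *linear* if each $X_j$ takes values in a compact metrizable abelian group and $X_N$ has the Haar distribution on a closed subgroup of the product.

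**Lemma A.1**

*From a finite presentation of $\Gamma$ one can construct a system $\Sigma$ with the following properties.*

(*i*) *If $\Gamma$ is non-trivial, then $\Sigma$ has a non-trivial linear solution. This can be taken finite if $\Gamma$ has a non-trivial finite quotient.*

(*ii*) *If $\Sigma$ has a non-trivial solution, then $\Gamma$ is non-trivial. If that solution is finite, then $\Gamma$ has a non-trivial finite quotient.*

*Proof.* First present $\Gamma$ as a semigroup, with a finite alphabet $\Lambda$ and relations of the form $gh=l$, where $g,h,l\in\Lambda$. To do so, adjoin formal inverses, the relators $gg^{-1}$ and $g^{-1}g$, and a letter $e$. Replace each relator $g_1\cdots g_r$ by the relations $p_{i-1}g_i=p_i$, where $p_0=p_r=e$ and the other $p_i$ are new letters. Finally, add $eg=g$ and $ge=g$ for all $g\in\Lambda$.

Below, $(i,j,k)$ ranges over the permutations of $(1,2,3)$ and $g$ over $\Lambda$. The variables of $\Sigma$ are $X_1,X_2,X_3$ and the $Y^g_{ij}$. Its bases are
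$$\{X_1,X_2,X_3\},\qquad\{Y^g_{ij},X_i,X_k\},\qquad\{Y^g_{ij},X_j,X_k\}.$$
Its rules state that:

(R1) each of $X_i,X_j,Y^g_{ij}$ is a function of the other two;

(R2) $Y^l_{ik}\preceq(Y^g_{ij},Y^h_{jk})$ for each relation $gh=l$;

(R3) $X_1\preceq(Y^g_{12}:g\in\Lambda)$.

(i) We first find a non-zero compact metrizable abelian group $K$ on which $\Gamma$ acts by continuous automorphisms, with no non-zero element fixed by all of $\Gamma$.

If $\Gamma$ has a non-trivial finite quotient $F$, take a prime $p$ not dividing $|F|$. Let $K$ consist of the functions $F\to\mathbb Z/p$ with sum zero, with $\Gamma$ acting by translation. A fixed function is constant, hence zero.

Otherwise, let $K$ be $(\mathbb Z/2)^\Gamma$ modulo the constant functions, again with the translation action. If the class of $a$ is fixed, then each $ga-a$ is constant, and $g\mapsto ga-a$ is a homomorphism $\Gamma\to\mathbb Z/2$. This homomorphism must vanish, so $a$ is constant.

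Let $X_1,X_2,X_3$ be independent and Haar distributed on $K$, and put $Y^g_{ij}=X_i-gX_j$. Each basis is the image of $(X_1,X_2,X_3)$ under an automorphism of $K^3$. It is therefore independent and determines all the variables. Rule (R1) is clear, and (R2) follows from $Y^l_{ik}=Y^g_{ij}+gY^h_{jk}$.

For (R3), note that $Y^e_{12}-Y^g_{12}=gX_2-X_2$. The map $x\mapsto(gx-x:g\in\Lambda)$ is continuous and injective on the compact space $K$. Hence the $Y^g_{12}$ determine $X_2$, and then $X_1$.

(ii) Take a solution, and let $\mu_i$ be the distribution of $X_i$. By (R1), $X_j=f^g_{ij}(X_i,Y^g_{ij})$ almost surely for some measurable $f^g_{ij}$. Since $Y^g_{ij}$ is independent of $X_i$ and also of $X_j$, the map $f^g_{ij}(\cdot,y)$ carries $\mu_i$ to $\mu_j$ for almost every $y$. Thus
$$(T^g_{ij}\varphi)(x,x')=E\,\varphi\big(f^g_{ij}(x,Y^g_{ij}),\,f^g_{ij}(x',Y^g_{ij})\big)$$
defines a linear operator $T^g_{ij}:L^\infty(\mu_j\otimes\mu_j)\to L^\infty(\mu_i\otimes\mu_i)$.

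*Step 1: the operators represent $\Gamma$.* Let $gh=l$ be a relation. The variable $Y^h_{jk}$ is independent of $(X_i,X_j)$, hence of $(X_i,Y^g_{ij})$. So $X_i$, $Y^g_{ij}$ and $Y^h_{jk}$ are mutually independent. By (R2), $X_i$ is independent of $(Y^g_{ij},Y^h_{jk},Y^l_{ik})$.

Expressing $X_k$ in two ways and applying Fubini's theorem, we find that, for $\mu_i$-almost every $x$,
$$f^h_{jk}\big(f^g_{ij}(x,Y^g_{ij}),Y^h_{jk}\big)=f^l_{ik}(x,Y^l_{ik})\quad\text{almost surely}.$$
Because $Y^g_{ij}$ and $Y^h_{jk}$ are independent, it follows that
$$T^g_{ij}T^h_{jk}=T^l_{ik}. \tag{A.1}$$

Put $\rho(g)=T^g_{12}T^e_{21}$. Four applications of (A.1) give
$$\rho(g)T^h_{12}=T^g_{12}T^e_{21}T^h_{13}T^e_{32}=T^g_{12}T^h_{23}T^e_{32}=T^l_{13}T^e_{32}=T^l_{12}. \tag{A.2}$$
Hence $\rho(g)\rho(h)=\rho(l)$, and $\rho$ extends to a semigroup homomorphism on $\Gamma$. Its image $\rho(\Gamma)$ is a quotient group of $\Gamma$, with neutral element $\rho(e)$.

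*Step 2: $T^g_{12}$ determines $\sigma(Y^g_{12})$.* Write $Y=Y^g_{12}$. For bounded measurable $a$ and $b$, independence of $X_1$ and $Y$ gives
$$E[a(X_1)b(X_2)\mid Y]=\int a(x)\,b\big(f^g_{12}(x,Y)\big)\,d\mu_1(x).$$
For a second such pair $a',b'$, therefore,
$$E\Big\{E[a(X_1)b(X_2)\mid Y]\;E[a'(X_1)b'(X_2)\mid Y]\Big\}=\int(a\otimes a')\,T^g_{12}(b\otimes b')\,d(\mu_1\otimes\mu_1).$$
The products $a(X_1)b(X_2)$ span a dense subspace of $L^2(X_1,X_2)$, and $L^2(Y)\subseteq L^2(X_1,X_2)$ by (R1). So $T^g_{12}$ determines the orthogonal projection of $L^2(X_1,X_2)$ onto $L^2(Y)$. In particular,
$$T^g_{12}=T^e_{12}\quad\text{implies}\quad\sigma(Y^g_{12})=\sigma(Y^e_{12}). \tag{A.3}$$

*Step 3: conclusion.* Suppose that $\rho(\Gamma)$ is trivial. By (A.2),
$$T^g_{12}=\rho(g)T^e_{12}=\rho(e)T^e_{12}=T^e_{12}\qquad\text{for every }g\in\Lambda.$$
Then (A.3) and (R3) give $X_1\preceq Y^e_{12}$. These two variables are independent, so $X_1$ is constant. For $j=2,3$, (R1) now gives $X_j\preceq Y^e_{1j}$, so $X_j$ is constant too. Hence the solution is trivial.

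A non-trivial solution thus gives a non-trivial quotient $\rho(\Gamma)$. If the solution is finite, $\rho(\Gamma)$ acts faithfully by invertible linear maps on the range of $\rho(e)$, which is finite-dimensional. Finitely generated groups of invertible matrices over a field are residually finite (Mal'cev, 1940). So $\rho(\Gamma)$, and hence $\Gamma$, has a non-trivial finite quotient.

**Lemma A.2**

*From a system $\Sigma$ one can construct a system $\Sigma'$ with two bases and the following properties.*

(*i*) *If $\Sigma$ has a non-trivial linear solution, then $\Sigma'$ has a non-trivial solution.*

(*ii*) *If $\Sigma'$ has a non-trivial solution, then so does $\Sigma$.*

*In both parts, a finite solution yields a finite solution.*

*Proof.* List the bases of $\Sigma$ as $B_1,\dots,B_m$, repeating one if necessary so that $m$ is even. Indices $s,t$ are taken modulo $m$. The variables of $\Sigma'$ are $m$ copies $X^t=(X^t_j:j\in N)$ of those of $\Sigma$, together with $\Delta_1,\dots,\Delta_m$.

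One basis consists of all $\Delta_t$ and all $X^t_j$, $j\in B_t$, with $t$ odd. The other is defined in the same way with $t$ even. The rules are those of $\Sigma$ within each copy, together with
$$X^{t+1}_j\preceq(X^t_j,\Delta_t),\qquad \Delta_t\preceq(X^t,X^{t+1}),\qquad \Delta_t\preceq(\Delta_s:s\neq t). \tag{A.4}$$

(i) Let the given solution be Haar distributed on the group $L$. Take independent copies $X^1,\dots,X^m$ of it, and put $\Delta_t=X^{t+1}-X^t$. Then (A.4) holds, the last rule because $\sum_t\Delta_t=0$.

For either parity, the pairs $(X^t,\Delta_t)$ with $t$ of that parity form the image of $(X^1,\dots,X^m)$ under an automorphism of $L^m$. Also, the variables $X^t_j$, $j\in B_t$, are independent and determine $X^t$. So each basis of $\Sigma'$ is independent and determines all the variables.

(ii) Take a solution of $\Sigma'$. The members of the basis containing $\Delta_t$, other than $\Delta_t$ itself, determine $X^s$ for every $s$ of the same parity as $t$. By the first rule in (A.4), they also determine $X^{s+1}$ for every such $s\neq t$. Hence
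$$\Delta_t\perp(X^s:s\neq t+1). \tag{A.5}$$

For $1\leq r\leq m-1$, (A.5) shows that $\Delta_{t+r}$ is independent of $(X^{t+1},\dots,X^{t+r})$. By the second rule in (A.4), it is then independent of $(X^{t+1},\Delta_{t+1},\dots,\Delta_{t+r-1})$. So $X^{t+1},\Delta_{t+1},\dots,\Delta_{t+m-1}$ are mutually independent, and the third rule gives
$$\Delta_t\perp X^{t+1}. \tag{A.6}$$

Now let $B\subseteq N$, and suppose that the $X^t_j$, $j\in B$, are mutually independent. By (A.5) they remain so given $\Delta_t$. By the first rule in (A.4), the $X^{t+1}_j$, $j\in B$, are then mutually independent given $\Delta_t$. By (A.6) they are mutually independent unconditionally.

Each basis of $\Sigma$ is independent in one copy, and therefore in all. So every $X^t$ is a solution of $\Sigma$. If all of these are trivial, then the $\Delta_t$ are constant as well.

The next lemma explains the second pair in example 3.1. For even $n\geq4$, consider the two orders
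$$1,2,3,\dots,n\qquad\text{and}\qquad 2,4,\dots,n,1,3,\dots,n-1. \tag{A.7}$$
A set of two or more indices that is an interval in both orders must contain every index. Indeed, by the first order it contains an even and an odd index. By the second it then contains $n$ and $1$, and by the first it contains everything.

The $\sigma$-field $\mathscr W$ below is the common part of the variables, in the sense of Gács & Körner (1973).

**Lemma A.3**

*Let $Z^1,\dots,Z^n$ form a Markov chain in each of the orders (A.7), and put $\mathscr W=\bigcap_t\sigma(Z^t)$. Then*
$$E[f\mid Z^t]=E[f\mid\mathscr W]\qquad\text{whenever }s\neq t\text{ and }f\in L^2(Z^s), \tag{A.8}$$
*and $Z^1,\dots,Z^n$ are mutually independent given $\mathscr W$.*

*Proof.* Write $E_u=E[\,\cdot\mid Z^u]$, and fix $s\neq t$ and $f\in L^2(Z^s)$. If $u$ lies between $s$ and $v$ in either order, then $E_vf=E_vE_uf$. Hence
$$\|E_vf\|_2\leq\|E_uf\|_2,\quad\text{with equality only if }E_vf=E_uf. \tag{A.9}$$

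Let $c=\min_{u\neq s}\|E_uf\|_2$. By (A.9), the set $\{s\}\cup\{u:\|E_uf\|_2>c\}$ is an interval in both orders. It omits some index, so it equals $\{s\}$. Equality therefore holds in (A.9), and $E_uf$ does not vary with $u$ on either side of $s$ in either order.

It follows that $\{s\}\cup\{u:E_uf=E_tf\}$ is also an interval in both orders. It contains $s$ and $t$, hence every index. Thus $g=E_uf$ is the same function for all $u\neq s$.

Choose distinct $u,v\neq s$. Applying what has just been proved to $g\in L^2(Z^v)$ gives $E_sg=E_ug=g$. So $g$ is $\mathscr W$-measurable, which proves (A.8). Finally, for $s\geq2$,
$$E[f\mid Z^1,\dots,Z^{s-1}]=E_{s-1}f=E[f\mid\mathscr W],$$
and this gives the conditional independence.

**Lemma A.4**

*From a system with two bases one can construct ADGs $D_1$ and $D_2$, with no two vertices adjacent in both, such that $\mathbf M(D_1)\cap\mathbf M(D_2)$ contains a non-product measure if and only if the system has a non-trivial solution. It contains such a measure on a finite space if and only if the system has a non-trivial finite solution.*

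*Proof.* Let the bases be $B_1,B_2\subseteq N$. Choose an even $n\geq4$ large enough that the rules can be assigned to distinct indices $t\in\{2,\dots,n-2\}$. The vertices are the symbols $j^t$, for $j\in N$ and $1\leq t\leq n$. Those with a given $t$ form *layer $t$*, and we write $J^t=\{j^t:j\in J\}$.

In $D_1$, the vertices of $B_1^1$ have no parents, and the other vertices of layer 1 have parent set $B_1^1$. For $t<n$, the vertex $j^{t+1}$ has parent set $J^t$ if the rule assigned to $t$ is $J\Rightarrow j$. Otherwise its only parent is $j^t$.

In $D_2$, the vertices of $B_2^2$ have no parents, and the other vertices of layer 2 have parent set $B_2^2$. Whenever $t$ immediately follows $s$ in the second order of (A.7), the only parent of $j^t$ is $j^s$.

No two layers are consecutive in both orders, and no layer has internal edges in both ADGs. Hence no two vertices are adjacent in both.

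Suppose first that $(X_j)$ is a non-trivial solution, and let $j^t$ carry $X_j$ for every $t$. In each ADG, the vertices without parents are mutually independent and every other vertex is a function of its parents. Ordering the vertices without parents first, we see from (F1) that the distribution is Markovian for both ADGs. It is not a product measure, because some non-constant $X_j$ appears at several vertices. It is supported on a finite space if the solution is finite.

Conversely, let $(Z^t_j)$ be Markovian for both ADGs, and write $Z^t$ for layer $t$. By (F1), the layers form a Markov chain in both orders, so lemma A.3 applies.

If layer $t$ immediately follows layer $s$ in one of the ADGs, then the variables of layer $t$ are mutually independent given $Z^s$. By (A.8), they are mutually independent given $\mathscr W$. Every layer follows another in at least one ADG. Together with lemma A.3, this shows that
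$$\text{all the }Z^t_j\text{ are mutually independent given }\mathscr W. \tag{A.10}$$

Let $\mathscr F^t_j\subseteq\mathscr W$ be the $\sigma$-field generated by the variables $E[\varphi(Z^t_j)\mid\mathscr W]$, for bounded measurable $\varphi$. We claim that if $j^t$ has parent set $J^s$ in one of the ADGs, where layer $t$ immediately follows layer $s$, then
$$\mathscr F^t_j\subseteq\sigma(Z^s_J)\qquad\text{and}\qquad\mathscr F^t_j\subseteq\bigvee_{i\in J}\mathscr F^s_i. \tag{A.11}$$

The first inclusion holds because, by (A.8) and (F1),
$$E[\varphi(Z^t_j)\mid\mathscr W]=E[\varphi(Z^t_j)\mid Z^s]=E[\varphi(Z^t_j)\mid Z^s_J].$$
For the second, (A.10) shows that $E[h\mid\mathscr W]$ is measurable with respect to $\bigvee_{i\in J}\mathscr F^s_i$ when $h=\prod_{i\in J}\varphi_i(Z^s_i)$. By the monotone class theorem, the same holds for every bounded $\sigma(Z^s_J)$-measurable $h$. This includes every bounded $\mathscr F^t_j$-measurable $h$, and for such $h$ we have $E[h\mid\mathscr W]=h$. The claim follows.

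Applying (A.11) along $D_2$ gives
$$\mathscr F^2_j\supseteq\mathscr F^4_j\supseteq\dots\supseteq\mathscr F^n_j\supseteq\mathscr F^1_j\supseteq\mathscr F^3_j\supseteq\dots\supseteq\mathscr F^{n-1}_j .$$
No rule is assigned to $1$ or to $n-1$, so $D_1$ gives $\mathscr F^1_j\supseteq\mathscr F^2_j$ and $\mathscr F^{n-1}_j\supseteq\mathscr F^n_j$. Hence $\mathscr F^t_j=\mathscr F_j$ does not depend on $t$.

Let $X_j$ be the regular conditional distribution of $Z^1_j$ given $\mathscr W$. This is a random element of a standard Borel space, and it generates $\mathscr F_j$. It takes finitely many values if all the $Z^t_i$ do.

The second inclusion in (A.11) shows that $(X_j)$ satisfies every rule. The first gives
$$\mathscr F_j=\mathscr F^2_j\subseteq\sigma(Z^1_j)\qquad\text{and}\qquad\mathscr F_j=\mathscr F^4_j\subseteq\sigma(Z^2_j).$$
The $Z^1_j$, $j\in B_1$, are mutually independent, and so are the $Z^2_j$, $j\in B_2$. Hence $(X_j)$ is a solution. If it is trivial, every $Z^t_j$ is independent of $\mathscr W$, and (A.10) shows that the $Z^t_j$ are mutually independent. A non-product measure therefore yields a non-trivial solution.

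*Proof of theorem 3.1.* Apply lemmas A.1, A.2 and A.4 in turn to the presentation of $\Gamma$. For the resulting ADGs, $\mathbf M(D_1)\cap\mathbf M(D_2)$ contains a non-product measure if and only if $\Gamma$ is non-trivial. It contains one on a finite space if and only if $\Gamma$ has a non-trivial finite quotient. It always contains the product measures, and these form the model of the edgeless graph. This proves (i) and (ii).
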